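\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,float}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newcommand{\D}{\mathcal D}
\newcommand{\HH}{\mathcal H}
\newcommand{\JJ}{\mathcal J}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Lin}{\operatorname{Lin}}
\newcommand{\base}{\operatorname{base}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\wt}{\widetilde}
\title{Distribution-Free Linearity Testing over Commutative Monoids,\\
with Applications to Hidden Symmetric Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
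Fix a finite commutative monoid. We determine, at constant accuracy and
up to logarithmic factors, the distribution-free query complexity of
testing whether a function on $\{0,1\}^n$ has the form
$x\mapsto\prod_{i:x_i=1}\lambda_i$. Parities and disjunctions are the two
smallest cases. The answer is always $\wt\Theta(n^{r/(2r+1)})$ for an
integer $r\ge0$ determined by the monoid, and every $r$ occurs. The
possible exponents are therefore exactly $0,\frac13,\frac25,\frac37,\ldots$.
The tester is one-sided, and the lower bound holds for adaptive two-sided
testers.

We apply this to Boolean functions $\phi(|x\cap S_1|,\ldots,|x\cap S_k|)$,
where $\phi$ is fixed and the sets are unknown. For $k=1$ and nonconstant
$\phi$, the complexity is at most polylogarithmic, or
$\wt\Theta(n^{1/3})$, or $\wt\Theta(n)$ for infinitely many $n$. For every
fixed $s\ge1$, monotone $s$-term DNFs and sums of $s$ monomials over
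$\mathbb F_2$ have complexity $\wt\Theta(n^{1/3})$. Every exponent
$r/(2r+1)$ with $r\ge1$ is attained by an explicit Boolean class. We do
not classify all Boolean $\phi$ with $k\ge2$.
\end{abstract}

\section{Introduction}
Identify $x\in\{0,1\}^n$ with a subset of $[n]$. A Boolean function is
\emph{hidden symmetric} if it equals $\phi(|x\cap S|)$ for an unknown set
$S$. A distribution-free tester queries a function and samples from an
unknown distribution $\D$. It must decide whether the function belongs to
a given class or is $\epsilon$-far from the class under
$\D$~\cite{ggr,hk}. Juntas can be tested in this model at a cost
independent of $n$~\cite{liu,bshouty19}. Zhang~\cite{zhang} uses hidden
symmetry as a promise under which one-sided junta testing takes
near-linearly many queries in the junta size. We ask what it costs to
test hidden symmetry itself, for a fixed $\phi$ and sets of unbounded size.

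Two cases are well understood. Parities need $O(1/\epsilon)$
queries~\cite{blr,hk}. For monotone conjunctions, and equivalently
disjunctions, Glasner and Servedio~\cite{gs} proved a polynomial lower
bound and Dolev and Ron~\cite{dr} gave a sublinear tester. Chen and
Xie~\cite{cx} then showed that the complexity is $\wt\Theta(n^{1/3})$.

Both cases are forms of linearity. For a finite commutative monoid $M$
and a \emph{labeling} $\lambda\in M^n$, put
\[
 F_\lambda(x)=\prod_{i\in x}\lambda_i,\qquad
 \Lin(M)=\{F_\lambda:\lambda\in M^n\}.
\]
Parities and disjunctions come from the two monoids of order two. Any
fixed collection of threshold and modular counters over hidden sets
stores its state in such a monoid. We show that combining the two kinds
of counter produces infinitely many new exponents.

\subsection{Our Main Results}
Query complexity counts both samples and membership queries. Constants
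may depend on $M$ or $\phi$, and $n$ is assumed large. A complexity
$\wt\Theta(n^c)$ means an upper bound for every fixed $\epsilon$ and a
lower bound for some fixed $\epsilon$, up to powers of $\log n$. All our
testers are one-sided. All lower bounds allow adaptivity and two-sided
error.

\begin{theorem}[Classification over monoids]\label{thm:main}
Let $M$ be a finite commutative monoid, and let $r=r(M)$ be the integer
of Definition~\ref{def:r}. If $M$ is a group, then $r=0$ and $\Lin(M)$ is
testable with $O(1/\epsilon)$ queries. Otherwise $r\ge1$, and $\Lin(M)$ is
testable with
\[
 O\!\left(\frac{n^{r/(2r+1)}\log^2(2n/\epsilon)}{\epsilon}\right)
\]
queries, while $\Omega(n^{r/(2r+1)}/\log^3n)$ queries are necessary for
some constant $\epsilon>0$. Every integer $r\ge0$ occurs.
\end{theorem}

For $\phi:\N^k\to\{0,1\}$, let $\HH_\phi$ consist of the functions
$\phi(|x\cap S_1|,\ldots,|x\cap S_k|)$ with $S_1,\ldots,S_k$ disjoint and
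possibly empty. Write $\mathbf u_j$ for the $j$th unit vector. Call $\phi$
\emph{ultimately $p$-periodic} if there is a threshold such that
$\phi(c+p\mathbf u_j)=\phi(c)$ whenever $c_j$ exceeds it.

\begin{theorem}[Boolean hidden symmetric functions]\label{thm:boolean}
Fix $k\ge1$ and a nonconstant $\phi:\N^k\to\{0,1\}$.
\begin{enumerate}[label=(\alph*)]
\item If $\phi$ is ultimately $1$-periodic, then $\HH_\phi$ has complexity
$\wt\Theta(n^{1/3})$.
\item If $\phi$ is not ultimately $(k+1)!$-periodic, then $O(n/\epsilon)$
queries suffice. For some constant $\epsilon>0$ and infinitely many $n$,
$\Omega(n/\log n)$ queries are necessary.
\item If $k=1$ and $\phi(c+1)\ne\phi(c)$ for all large $c$, then
$O(\log^2n/\epsilon)$ queries suffice.
\end{enumerate}
For $k=1$ these three cases are exhaustive.
\end{theorem}

\begin{theorem}[A Boolean hierarchy]\label{thm:hierarchy}
For every fixed $r\ge1$, the class of functions
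\[
 \Bigl(\bigoplus_{i\in T}x_i\Bigr)\oplus
 \bigwedge_{j=1}^{r+1}\bigvee_{i\in S_j}x_i,
 \qquad S_1,\ldots,S_{r+1}\subseteq[n],\quad T\subseteq\bigcup_jS_j,
\]
has complexity $\wt\Theta(n^{r/(2r+1)})$.
\end{theorem}

\begin{cor}\label{cor:dnf}
Fix a nonconstant $\Gamma:\{0,1\}^s\to\{0,1\}$. The class of functions
$\Gamma(C_1,\ldots,C_s)$, where the $C_j$ are arbitrary monotone
conjunctions, has complexity $\wt\Theta(n^{1/3})$. This covers monotone
$s$-term DNFs and sums of $s$ monomials over $\mathbb F_2$.
\end{cor}

\begin{table}[tb]
\centering
\caption{Distribution-free complexity at constant accuracy.}
\begin{tabular}{@{}lll@{}}
\toprule
Class & Source & Query bound\\
\midrule
Parities & \cite{blr,hk} & $O(1)$\\
Monotone conjunctions & \cite{cx} & $\wt\Theta(n^{1/3})$\\
$\Lin(M)$, every fixed $M$ & Theorem~\ref{thm:main} & $\wt\Theta(n^{r(M)/(2r(M)+1)})$\\
Monotone $s$-term DNFs, fixed $s$ & Corollary~\ref{cor:dnf} & $\wt\Theta(n^{1/3})$\\
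$(r+1)$-clause CNF plus a parity of its variables & Theorem~\ref{thm:hierarchy} & $\wt\Theta(n^{r/(2r+1)})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Further Related Work}
The closest earlier work is that of Chen and Xie~\cite{cx}. Their tester
for monotone conjunctions uses $O(n^{1/3}\epsilon^{-5}\log^7(n/\epsilon))$
queries, and Theorem~\ref{thm:main} improves its dependence on $\epsilon$.
We borrow two of their ideas: querying sparse random subsets of a union
of samples, and building hard samples from shared random blocks. We also
use their lower bound for the exponent $1/3$. The group case of
Theorem~\ref{thm:main} follows from standard linearity
testing~\cite{blr,hk}; see~\cite{bss} for linearity and low degree on the
Boolean cube over other fields.

Bshouty~\cite{bshouty20} gives distribution-free testers for many
subclasses of juntas, including DNFs with boundedly many short terms. We
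know of no published sublinear tester for monotone $s$-term DNFs with
$s\ge2$ and unrestricted term length. Halfspaces require $\wt\Omega(n)$
queries~\cite{cp}. For decision lists, \cite{cfp} proves the bounds
$\wt\Omega(\sqrt n)$ and $\wt O(n^{11/12})$. Conjunctions become testable
at constant cost in the weaker distribution-robust model~\cite{cfhs}.

Three further tools come from earlier work: moment
matching~\cite{rrss}, reductions from communication
complexity~\cite{bbm}, and observation tables for automata~\cite{angluin}.

\subsection{Technical Overview}
Each sample imposes a constraint on the label of each of its coordinates.
On a far input, these constraints conflict at some set of $N$ coordinates.
Inspecting coordinates one at a time finds one of them after $n/N$
queries. Alternatively, $r+1$ samples meet at one of them after about
$N^{r/(r+1)}$ draws. These costs balance at $n^{r/(2r+1)}$.

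The difficulty is that an arbitrary function need not give a coordinate
any fixed label. The apparent label can depend on the other coordinates
in the query. With a budget of $Q$, we counter this by querying $Q$ random
sets of about $Q$ coordinates. These sets are too sparse to reveal which
samples contributed a given coordinate. They force one common label for
coordinates lying in up to $r$ samples. Where $r+1$ samples meet, the
tester can still check that some label exists, but it cannot compare that
label with the common one. The two conditions in
Definition~\ref{def:r} record exactly these two abilities.

The lower bound shows that a smaller budget loses one level of each
ability. Its function changes the apparent label of a coordinate when a
query isolates an intersection of $r$ samples. Decoy intersections keep
the tester from concentrating its queries on the few that matter.

\paragraph{Organization.}
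Section~\ref{sec:prelim} defines $r(M)$.
Sections~\ref{sec:tester}--\ref{sec:analysis} give the tester and its
analysis. Section~\ref{sec:lower} proves the lower bound, and
Section~\ref{sec:boolean} treats Boolean functions.

\section{Preliminaries}\label{sec:prelim}
A function $F$ is $\epsilon$-far from a class if
$\Pr_{x\sim\D}[F(x)\ne F'(x)]\ge\epsilon$ for every member $F'$. A tester
accepts members and rejects far functions, each with probability at least
$2/3$. It is \emph{one-sided} if it always accepts members. When such a
tester rejects, no member agrees with all of its query answers. We write
$F(i)$ for $F(\{i\})$. For $1\in\Lambda\subseteq M$, put
$\Lin(M,\Lambda)=\{F_\lambda:\lambda\in\Lambda^n\}$.

Fix $\omega\ge2$ such that $a^\omega$ is idempotent for every $a\in M$.
Order the idempotents by $e\le e'$ if $ee'=e$. They form a lattice whose
meet is the product. Its top is $1$, and we call its bottom $o$. The empty
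join is $o$. For an idempotent $e$, put
\[
 P_e=\{a\in M:a^\omega\ge e\},\qquad G_e=eP_e.
\]
Then $P_e$ is a submonoid, $P_e\cap P_{e'}=P_{e\vee e'}$, and $G_e$ is a
group with identity $e$ and exponent dividing $\omega$. The monoid is a
group exactly when $o=1$. It is \emph{aperiodic} if every $G_e$ is
trivial.

\begin{defi}\label{def:r}
Let $e_1,\ldots,e_t$ be idempotents, and put $e_J=\bigvee_{l\in J}e_l$.
A family of elements $g_J\in G_{e_J}$, indexed by the sets $J\subseteq[t]$
with $|J|\le r$, is \emph{$r$-coherent} if
\begin{align}
 e_{J'}g_J&=g_{J'} &&\text{whenever } J'\subseteq J\text{ and }|J|\le r,\tag{C1}\\
 e_{J'}g_J&=e_Jg_{J'} &&\text{whenever } |J|,|J'|\le r-1.\tag{C2}
\end{align}
Write $g_l=g_{\{l\}}$. The family is \emph{realizable} if some $a\in M$
satisfies $e_la=g_l$ for all $l$.

Put $r(M)=0$ if $M$ is a group. Otherwise $r(M)$ is the largest $r\ge2$
for which some $r$-coherent family is not realizable, or $1$ if there is
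no such $r$.
\end{defi}

If $M$ is aperiodic, then $a=1$ realizes every family, so $r(M)\le1$. The
next lemma shows that $r(M)$ is always finite.

\begin{lemma}\label{lem:height}
Let $h$ be the largest number of strict steps in a chain of idempotents.
Then $r(M)\le h$. If $h\ge2$ and $G_1$ is trivial, then $r(M)\le h-1$.
\end{lemma}
\begin{proof}
Take a coherent family and a minimal $J$ with $e_J=e_{[t]}$. Adding the
members of $J$ one at a time gives a strict chain from $o$, so $|J|\le h$.
If the family is $(|J|+1)$-coherent, then (C1) gives
$g_{J\cup\{l\}}=g_J$, and hence $e_lg_J=g_l$ for every $l$. This proves
the first claim.

For the second, only an $h$-coherent family with $|J|=h$ remains. Then
$e_{[t]}=1$. If $e_l\ne o$, extend $\{l\}$ greedily to a set $J_l$ of size
at most $h$ with join $1$. Then $g_{J_l}=1$, so $g_l=e_l$. If $e_l=o$, then
$g_l=g_\varnothing=og_J=o$. Thus $a=1$ realizes the family.
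\end{proof}

\section{A tester for distribution-free linearity}\label{sec:tester}
\subsection{Problem Statement}
The Boolean applications need restricted labels, so we prove slightly
more than the upper bound in Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:upper}
Suppose $M$ is not a group, and put $r=r(M)$. Assume that $\Lambda=M$, or
that $M$ is aperiodic and $1\in\Lambda$. Then $\Lin(M,\Lambda)$ has a
one-sided tester using $O(n^{r/(2r+1)}\log^2(2n/\epsilon)/\epsilon)$ queries.
\end{theorem}

\subsection{Overview of Previous Approaches}
Over a group, the value at a sample can be recovered from uniformly
random queries and compared with the oracle. Over a monoid, a random
query usually lands in $G_o$ and reveals only the elements $o\lambda_i$.
To see $e\lambda_i$ for a larger idempotent, we need a set whose labels
all lie in $P_e$. For disjunctions, \cite{dr,cx} use the union of the
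samples with value zero. In general we need intersections of such unions,
because $P_e\cap P_{e'}=P_{e\vee e'}$.

\subsection{The Algorithm}
Section~\ref{sec:sub} supplies two subroutines. The first associates with
a set $Y$ and an idempotent $e$ a vector $v^{Y,e}\in G_e^Y$ of apparent
values $e\lambda_i$. This vector may be undefined. We write
$v(Z)=\prod_{i\in Z}v(i)$, computed in $G_e$. The second splits a sample
$x$ into a bounded set $I$ of \emph{witnesses} and a \emph{bulk}
$b=x\setminus I$, and assigns it an idempotent $e$. It also defines which
samples are \emph{good}.

Choose a small constant $\delta>0$, then a large constant $C$, and set
\[
 Q=\lceil Cn^{r/(2r+1)}\rceil,\qquad
 \gamma=\frac{\delta\epsilon}{\log(2n/\epsilon)},\qquad
 q=\frac Q\gamma,\qquad \theta=\frac{\delta Q}n.
\]

\begin{algorithm}[H]
\caption{One round of the linearity tester}\label{alg}
\begin{enumerate}[leftmargin=*,itemsep=3pt]
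\item Draw a Poisson number of samples with mean $q$, and split each one.
\item For each coordinate, take the join of the idempotents of the samples
whose bulk contains it. Let $Y_e$ be the set of coordinates for which this
join is at least $e$. Put $v_e=v^{Y_e,e}$.
\item Draw $Q$ uniform coordinates. Draw sets $T_0,\ldots,T_Q$, each
containing each coordinate independently with probability $\theta$.
\item Check the following assertions for all idempotents, and reject if
a check fails. Each assertion includes that its vectors are defined.
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item Every sample $(I,b,e)$ is good, and $v^{b,e}=v_e$ on $b$.
\item If $e\le e'$, then $v_e=ev_{e'}$ on $Y_{e'}$.
\item If any one sample is deleted, the recomputed vector $v_e$ is a
restriction of the original one.
\item For $1\le j\le Q$, we have $eF(Y_e\cap T_j)=v_e(Y_e\cap T_j)$.
\item If $i$ is a witness or a coordinate drawn in step 3, then
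$F(i)\in\Lambda$ and $F(Z\cup\{i\})=F(Z)F(i)$ for
$Z=(Y_e\cap T_0)\setminus\{i\}$. If also $i\in Y_e$, then $v_e(i)=eF(i)$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

The tester runs a sufficiently large constant number of rounds and
accepts if none rejects.

\section{Subroutines for decoding labels}\label{sec:sub}
\subsection{Subroutine for decoding a set}
Define $\wt F:\Z_\omega^Y\to G_e$ by
\[
 \wt F(a)=\prod_{j=1}^{\omega-1}eF(\{i\in Y:a_i\ge j\}).
\]
Residues are read in $\{0,\ldots,\omega-1\}$, and a value outside $G_e$ is
replaced by $e$. The homomorphisms from $\Z_\omega^Y$ to $G_e$ are the maps
$a\mapsto\prod_iv(i)^{a_i}$ with $v\in G_e^Y$. Two distinct ones differ on
at least half the domain. If $\wt F$ is within uniform distance $1/10$ of
one of them, let $v^{Y,e}$ be its vector. Otherwise $v^{Y,e}$ is undefined.

Call $(Y,e)$ \emph{valid} for $\lambda$ if $\lambda_i\in P_e$ for all
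$i\in Y$. If $F=F_\lambda$ and $(Y,e)$ is valid, then $\wt F$ is exactly the
homomorphism with $v^{Y,e}(i)=e\lambda_i$.

\begin{lemma}\label{lem:decode}
Each of the following assertions has an $O(1)$-query check:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $v^{Y,e}$ is defined;
\item $v^{Y,e}(Z)=eF(Z)$, for a given $Z\subseteq Y$;
\item $v^{Y,e}=ev^{Y',e'}$ on $Y'$, for given $Y'\subseteq Y$ and $e\le e'$.
\end{enumerate}
The check always passes if $F=F_\lambda$ and the pairs involved are valid.
It fails with constant probability if the assertion is false.
\end{lemma}
\begin{proof}
A map between finite abelian groups that is $1/10$-far from every
homomorphism violates additivity on a constant fraction of
pairs~\cite{blr}. This gives (i). When the vector is defined,
$\wt F(a+a')\wt F(a')^{-1}$ equals the homomorphism at $a$ with probability
at least $4/5$ over uniform $a'$. For (ii), evaluate it at the indicator
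of $Z$. For (iii), evaluate both sides at a uniform $a\in\Z_\omega^{Y'}$.
\end{proof}

\subsection{Subroutine for splitting a sample}
Write $m\sim m'$ if $mM=m'M$. This is a congruence. Also, $ma\sim m$
implies $ma^\omega=m$: if $mac=m$, then $m=m(ac)^\omega$, which is fixed by
$a^\omega$.

Given $x$, consider the prefix values $m_s=F(x\cap[s])$. Start at $s=0$.
While $m_s\not\sim m_n$, use binary search to find a later position where
the class changes from that of $m_s$, add it to $I$, and move there. Stop
after $|M|$ searches. Put $b=x\setminus I$, and let $e$ be the least
idempotent with $eF(x)=F(x)$. This uses $O(\log n)$ queries.

Put $p=\prod_{i\in I}F(i)$. Call $x$ \emph{good} if $F(i)\in\Lambda$ for
all $i\in I$, the vector $v^{b,e}$ is defined, and
\[
 ep=p,\qquad F(x)=p\cdot eF(b),\qquad v^{b,e}(b)=eF(b).
\]
A good sample imposes the \emph{witness constraint} $\lambda_i=F(i)$ on
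each $i\in I$. It imposes the \emph{bulk constraint}
$e\lambda_i=v^{b,e}(i)$ on each $i\in b$.

\begin{lemma}\label{lem:split}
If $\lambda$ meets all constraints of a good sample $x$, then
$F_\lambda(x)=F(x)$. If $F=F_\lambda\in\Lin(M,\Lambda)$, then every $x$ is
good and its pair $(b,e)$ is valid.
\end{lemma}
\begin{proof}
For the first claim,
$F_\lambda(x)=p\cdot eF_\lambda(b)=p\cdot v^{b,e}(b)=F(x)$.

For the second, the ideals $m_sM$ decrease, so $I$ is exactly the set of
positions where the class changes. Induction along the prefixes gives
$p\sim F(x)$, and hence $ep=p$. For $s\in b$ we have
$m_{s-1}\lambda_s\sim m_{s-1}$. Thus $\lambda_s^\omega$ fixes $m_{s-1}$ and
its multiple $F(x)$, so $\lambda_s\in P_e$. The other identities follow.
\end{proof}

\section{Analysis of the Algorithm}\label{sec:analysis}
\subsection{Correctness Analysis of the Algorithm}
If $F\in\Lin(M,\Lambda)$, then Lemma~\ref{lem:split} and
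$P_e\cap P_{e'}=P_{e\vee e'}$ show that every $(Y_e,e)$ is valid. All checks
pass, so the tester is one-sided.

Now let $F$ be $\epsilon$-far. By Lemma~\ref{lem:decode}, it suffices to
show that some assertion (T1)--(T5) is false with probability at least
$\delta$. Assume the contrary for the rest of this subsection. By (T1),
the samples that are not good have mass less than $\epsilon/2$.

\begin{lemma}[Marks]\label{lem:marks}
There are a set $A$ of $N\ge1$ coordinates and a list of $t\le|M|$
constraints with no common solution in $\Lambda$, with the following
property. A sample from $\D$ can be given at most one random mark
$(i,l)\in A\times[t]$ so that each mark has probability $\gamma/N$, and a
sample marked $(i,l)$ is good and imposes the $l$th constraint on $i$.
\end{lemma}
\begin{proof}
A \emph{conflict} is a coordinate together with a minimal set of good
samples whose constraints on it have no solution in $\Lambda$. Each of
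these samples excludes a label allowed by the others, so there are at
most $|M|$ of them. Give the conflicts nonnegative weights, maximal
subject to the total weight through each $x$ being at most $\D(x)$.

Every conflict contains a saturated sample. By Lemma~\ref{lem:split}, some
labeling therefore agrees with $F$ on all unsaturated good samples. So the
saturated samples have mass at least $\epsilon/2$, and the total weight is
at least $\epsilon/(2|M|)$.

There are $O(1)$ possible lists of constraints. Keep the heaviest list.
Discard coordinates whose weight is below a small multiple of
$\epsilon/n$, and group the others by weight within a factor of two. One
group $A$ has weight $\Omega(\epsilon/\log(2n/\epsilon))$. For small
$\delta$, we can scale down so that each of its coordinates has weight
$\gamma/N$. Mark each sample in proportion to the weights through it.
\end{proof}

The numbers $X_{i,l}$ of samples with each mark are independent Poisson
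variables of mean $Q/N$. If the $l$th constraint is a bulk constraint,
write it as $e_l\lambda_i=g_l$. If $M$ is aperiodic, the label $1$ meets
all bulk constraints. Hence a list with no witness constraint occurs only
when $\Lambda=M$.

\paragraph{Case 1: $N\le Q$.}
Fix $i\in A$. All $t$ marks at $i$ appear with probability at least
$2^{-t}>\delta$. Suppose they appear and all assertions hold. Let $e$ be
the join of the bulk idempotents in the list. By (T1) and (T2), the
element $v_e(i)$ meets every bulk constraint. If there is a witness
constraint, (T5) shows that $F(i)\in\Lambda$ meets every constraint.
Either way the list has a solution, a contradiction.

\medskip
From now on $N>Q$. Take an ordinary run, a uniform $i\in A$, and
independent samples $x_1,\ldots,x_t$, where $x_l$ is conditioned on the
mark $(i,l)$. Let $T$ be a uniformly chosen one of $T_1,\ldots,T_Q$. For
$J\subseteq[t]$, \emph{run $J$} adds the samples $x_l$ with $l\in J$.
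\emph{Run $J^+$} also adds $i$ to $T$. Write $Y_e^J$ and $v_e^J$ for the
sets and vectors of these runs, and put $Z_e=Y_e\cap T$.

\begin{lemma}[Planting]\label{lem:plant}
The following runs are within total variation distance $\delta$ of an
ordinary run:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item runs $J$ and $J^+$ with $|J|\le1$;
\item if $N\le n/(\delta Q)$, runs $J$ with $|J|\le r+1$ and runs $J^+$ with
$|J|\le r$.
\end{enumerate}
Moreover, with probability $1-O(\delta)$ we have $i\notin T$ and
$Y_e^J\cap T=Z_e$ for all $J$ and $e$.
\end{lemma}
\begin{proof}
The density of run $J$ relative to an ordinary run is
\[
 \frac1N\sum_{i\in A}\prod_{l\in J}\frac{X_{i,l}}{Q/N}.
\]
The summands are independent and have mean one. Each factor has second
moment $1+N/Q\le2N/Q$. So the variance is at most $V_{|J|}$, where
$V_j=(2N/Q)^j/N$.

For run $J^+$, the $i$th summand gains the factor $X_i/(Q\theta)$, where
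$X_i$ counts the sets among $T_1,\ldots,T_Q$ that contain $i$. These counts
are independent, and the variance is at most
$V_{|J|}(1+1/(Q\theta))$. Now
\[
 V_1\Bigl(1+\frac1{Q\theta}\Bigr)=\frac2Q+\frac{2n}{\delta Q^3},
\]
and when $N\le n/(\delta Q)$,
\[
 \max\Bigl\{V_{r+1},\frac{V_r}{Q\theta}\Bigr\}
 \le\frac{2^{r+1}(n/\delta)^r}{Q^{2r+1}}.
\]
Since $V_j$ increases with $j$, all required variances are at most
$\delta^2$ for large $C$. This proves (i) and (ii).

Let $p_{j,e}$ be the probability that a sample has idempotent $e$ and
contains $j$ in its bulk. The law of each $x_l$ is at most $\D/\gamma$
pointwise. So the expected number of pairs $(j,e)$ supplied by $x_l$ and by
no ordinary sample is at most
\[
 \sum_{j,e}\frac{p_{j,e}}\gamma\exp(-qp_{j,e})\le\frac{n|M|}Q.
\]
Only such pairs can change the sets $Y_e$. The set $T$ is independent of
them, so it meets one of their coordinates with probability at most
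$t\theta n|M|/Q=O(\delta)$. Finally, $\Pr[i\in T]=\theta\le\delta$.
\end{proof}

There are at most $2^{t+1}$ runs. With probability $1-O(\delta)$, assertions
(T1)--(T4) hold in all runs covered by Lemma~\ref{lem:plant}, and its last
conclusion holds too. Work on this event.

Suppose $J$ indexes bulk constraints, both $J$ and $J^+$ are covered, and
$e\le e_J$. Then $i\in Y_e^J$. Applying (T4) in the two runs gives
\begin{equation}\label{eq:common}
 eF(Z_e)\in G_e,\qquad eF(Z_e\cup\{i\})=eF(Z_e)\,v_e^J(i).
\end{equation}
In particular, $v_e^J(i)$ is the same for all such $J$.

\paragraph{Case 2: there is a witness constraint, or $N>n/(\delta Q)$.}
We claim that, with probability $1-O(\delta)$,
\begin{equation}\label{eq:single}
 F(i)\in\Lambda,\qquad F(Z_e\cup\{i\})=F(Z_e)F(i)\quad\text{for all }e.
\end{equation}
If constraint $l$ is a witness constraint, apply (T5) in run $\{l\}$, with
$T$ in the role of $T_0$. If $N>n/(\delta Q)$, one of the $Q$ uniform
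coordinates lies in $A$ with probability at least $1-\delta$. The first
such coordinate is uniform in $A$ and independent of the samples and of
$T_0$, so (T5) again gives the claim.

For each bulk constraint $l$, combine \eqref{eq:single} with
\eqref{eq:common} for $J=\{l\}$ and $e=e_l$. Cancelling in $G_{e_l}$ and
using (T1) gives $e_lF(i)=g_l$. Thus $F(i)$ solves the whole list, a
contradiction for small $\delta$.

\paragraph{Case 3: all constraints are bulk constraints, and
$N\le n/(\delta Q)$.}
Put $g_J=v^J_{e_J}(i)$ for $|J|\le r+1$. By (T1), this agrees with the given
$g_l$ on singletons. If $J'$ is $J$ with one element removed, (T3) and (T2)
in run $J$ give
\[
 g_{J'}=v^J_{e_{J'}}(i)=e_{J'}g_J.
\]
Iterating gives (C1). For $|J|,|J'|\le r$, put $e=e_Je_{J'}$. By (T2) and
\eqref{eq:common},
\[
 e_{J'}g_J=v_e^J(i)=v_e^{J'}(i)=e_Jg_{J'}.
\]
So the family is $(r+1)$-coherent. By the definition of $r(M)$ it is
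realizable, and the list has a solution. This final contradiction proves
soundness.

\subsection{Query Complexity Analysis of the Algorithm}
Each sample costs $O(\log n)$ queries to split, and there are $O(1)$
checks for each sample, random set and random coordinate. End a round
without rejecting if it draws more than a large constant times $q$
samples. By Markov's inequality this loses an arbitrarily small constant
in rejection probability. The total cost is $O(q\log n)$, which proves
Theorem~\ref{thm:upper}.

If $M$ is a group, it suffices to check that $v^{[n],1}$ is defined and
that $v^{[n],1}(x)=F(x)$ on $O(1/\epsilon)$ samples. This gives the first
assertion of Theorem~\ref{thm:main}.

\section{A matching lower bound}\label{sec:lower}
Chen and Xie~\cite[Theorem 1.2]{cx} prove that, for some constant
$\epsilon>0$, testing monotone conjunctions requires
$\Omega(n^{1/3}/\log^3n)$ queries. By complementation the same holds for
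disjunctions.

If $M$ is not a group, encode the Boolean values $0,1$ by $1,o\in M$. A
disjunction becomes a member of $\Lin(M)$. Conversely, wherever
$F_\lambda$ agrees with an encoded function, that function agrees with the
disjunction over the coordinates whose labels are not invertible. This
settles $r=1$.

For $r=r(M)\ge2$, fix an $r$-coherent family on $e_1,\ldots,e_t$ that is
not realizable. Let $\JJ=\{J\subseteq[t]:|J|\le r\}$, and put
\[
 \ell=\lceil\log^2n\rceil,\qquad
 q=\Bigl\lfloor\frac{n^{r/(2r+1)}}\ell\Bigr\rfloor,\qquad
 N=\Bigl\lfloor\frac n{q\ell}\Bigr\rfloor,\qquad L=q\ell^2.
\]
We show that $q$ queries do not suffice. An event is \emph{likely} if its
probability is $1-o(1)$.

\subsection{The hard instances}
A \emph{slot} is a pair $(J,J')$ with $J'\subseteq J\in\JJ$. Each slot owns
$L$ \emph{atoms}. There are $N$ \emph{gadgets}. In each slot, gadget $i$
independently picks a uniform list $K_i(J,J')$ of $\ell$ distinct atoms.

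Each coordinate independently becomes a \emph{tag} of gadget $i$ with
probability $1/n$ for each $i$. Otherwise it joins a uniformly random
atom. A coordinate in an atom of slot $(J,J')$ receives a uniform label in
$G_{e_J}$. Let $\base(y)$ be the product of the labels of the atom
coordinates in $y$. For a \emph{role} $l\in[t]$, let $x_{i,l}$ consist of
the tags of $i$ and all atoms in the lists $K_i(J,J')$ with $l\in J'$.

Each gadget is independently \emph{heavy} with probability $q/N$, and has
weight $w_i=1/q$. Otherwise it is \emph{light}, with $w_i=1/N$. It also
has a set $A_i\subseteq[t]$ of active roles. The distribution $\D$ picks
$(i,l)$ with probability proportional to $w_i$. It outputs a uniform
subset of $x_{i,l}$ if $l\in A_i$, and the empty set otherwise.

Put $\rho=2^{-t-1}$, and for $J\in\JJ$ define
\[
 \nu(J)=\sum_{J\subseteq J''\in\JJ}(-1)^{|J''|-|J|}\rho^{|J''|}>0.
\]
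By M\"obius inversion, $\nu$ is a probability distribution and
$\Pr_{A\sim\nu}[J\subseteq A]=\rho^{|J|}$ for all $J\in\JJ$. On any $r$ roles
it therefore looks like independent activation with probability $\rho$.

\paragraph{The yes instance.}
Draw each $A_i$ from $\nu$, and label the tags of $i$ by $g_{A_i}$. The
function is $F_\lambda$.

\paragraph{The no instance.}
Heavy gadgets are unchanged. A light gadget activates its roles
independently with probability $\rho$. In the product for a query $y$, each
of its tags in $y$ contributes a factor $\beta_i(y)$, defined as follows.

Let $\med_i(J,J')$ be the median of $|y\cap a|$ over the atoms
$a\in K_i(J,J')$. A set $J$ of size $r$ \emph{stands out} if
\[
 \med_i(J,J)>4\med_i(J,J')+5\ell\qquad\text{for every }J'\subsetneq J.
\]
If some $J$ stands out, take the first and put $\beta_i(y)=g_J$. Otherwise
take the first $J$ with $|J|<r$ and $e_J\base(y)=\base(y)$, and put
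$\beta_i(y)=g_J$. If there is none, put $\beta_i(y)=1$.

\subsection{Distance}
\begin{lemma}\label{lem:far}
It is likely that the no instance is $\Omega(1)$-far from $\Lin(M)$.
\end{lemma}
\begin{proof}
It is likely that the total weight is $O(1)$, that every atom has at least
$\ell$ coordinates, and that $\Omega(N)$ light gadgets have a tag and all
roles active. Take such a gadget $i$, a tag $j$ of it, and any labeling
$\lambda$. Since the family is not realizable, $e_l\lambda_j\ne g_l$ for
some $l$.

Let $y\subseteq x_{i,l}\setminus\{j\}$ meet an atom of slot
$(\{l\},\{l\})$, as almost all such $y$ do. Then $\base(y)\in G_{e_l}$. A set
that stands out must contain $l$. If none stands out, the second rule
applies, because $r\ge2$, and it selects a $J$ with $e_J\ge e_l$. By (C1)
or (C2), respectively, $e_l\beta_i(y)=g_l$. Hence $F(y)\in G_{e_l}$ and
$F(y\cup\{j\})=F(y)g_l$.

If $F_\lambda$ agreed with $F$ at both points, cancellation would give
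$e_l\lambda_j=g_l$. So $F_\lambda$ errs on a $1/2-o(1)$ fraction of the
subsets of $x_{i,l}$. Summing over the gadgets proves the lemma.
\end{proof}

\subsection{Indistinguishability}
\begin{lemma}\label{lem:indist}
For a tester with at most $q$ samples and $q$ membership queries, the
acceptance probabilities on the two instances differ by $o(1)$.
\end{lemma}
\begin{proof}
Fix the tester's coins. We may assume that it draws its samples first and
learns their values by membership queries.

\emph{Coupling the samples.}
Attempt each pair $(i,l)$ an independent Poisson number of times, with
mean $2qw_i$. Each attempt produces a sample as in the definition of $\D$.
In random order these are independent samples from $\D$, and their number
is likely between $q$ and $O(q)$.

Since $N(q/N)^{r+1}=o(1)$, it is likely that no light gadget is attempted
in more than $r$ roles. By the choice of $\nu$, we can then couple the two
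instances so that their random choices differ only in the unattempted
roles of light gadgets. They give the same samples, and the same set $R_i$
of attempted active roles. Call $i$ \emph{seen} if $R_i\ne\varnothing$.

We follow the run on the yes instance, and show that the no function
likely gives the same answers. Below, $A_i$ and $\lambda$ refer to the yes
instance. There, given the attempt counts, the weights are independent of
everything else. By Bayes' rule, a gadget with at least $r$ attempts is
light with conditional probability at most
\begin{equation}\label{eq:light}
 \frac Nq\exp(2t)\Bigl(\frac qN\Bigr)^r=O\bigl((q/N)^{r-1}\bigr).
\end{equation}

\emph{Cells.}
An atom in a list of $i$ is \emph{private} if it lies in no list of another
seen gadget. Seen gadgets use an $O(1/\ell)$ fraction of each slot. So it
is likely that every list of every gadget has at least $0.9\ell$ private
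atoms.

Condition on the lists, the active sets, the attempts, the samples, and
the sets $x_{i,l}$ with $l\in R_i$. The coordinates remain independent. A
coordinate lying in such sets for two different gadgets is not a tag, and
we disclose its label. The other coordinates fall into cells. For
$\varnothing\ne R\subseteq R_i$, the cell $(i,R)$ has \emph{type} $R$ and
contains the coordinates lying in $x_{i,l}$ for exactly the roles $l\in R$
among $R_i$. The \emph{outer} cell contains the rest and has type
$\varnothing$. We read $(i,\varnothing)$ as the outer cell.

The private atoms of $K_i(J,J')$ lie in the cell $(i,J'\cap R_i)$, and the
tags of $i$ lie in $(i,R_i)$. In a cell of type $R$, every label lies in
$P_{e_R}$. For each $J\in\JJ$ containing $R$, the slot $(J,R)$ supplies a
constant fraction of the cell's atoms. Thus each element of $G_{e_J}$
occurs as a label with constant probability. For a coordinate $j$ in this
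cell, it follows that:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item given $e_R\lambda_j$, the label $\lambda_j$ lies in $G_{e_R}$ with
probability $\Omega(1)$;
\item given $\lambda_j$, the coordinate is a tag with probability $O(N/n)$
in the outer cell, and $O(q\ell/n)$ in any other cell.
\end{enumerate}

\emph{Reading labels.}
Disclose $e_R\lambda_j$ for every coordinate $j$ in a cell of type $R$. To
answer a query $y$, scan its coordinates of each type $R$ in order, reading
their labels until one in $G_{e_R}$ appears. If one appears, say that $y$
\emph{masks} $R$. The product over this type then equals the product of
the disclosed values. Otherwise all these labels have been read. So the
scans determine the answer.

Let $W$ be the set of coordinates read during the run. By (a), a scan
reads $O(1)$ new labels in expectation. Thus it is likely that
$|W|\le q\sqrt\ell$.

Now condition on all labels as well. This fixes the queries and $W$, and
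leaves the coordinates independent. By (b), the expected number of tags in
$W$ is $O(q\sqrt\ell\,(N+q\ell)/n)=o(1)$, so we may assume there are none.
Then
\begin{equation}\label{eq:mask}
 y\text{ masks }R\ \Longrightarrow\ e_R\base(y)=\base(y).
\end{equation}
Also, a query containing a tag of $i$ must mask $R_i$, since otherwise the
scan would read that tag.

\emph{Counting within atoms.}
Fix a query $y$, a cell, and $J\in\JJ$. For each atom $a$ of this cell from
a slot $(J,\cdot)$, the count $|y\cap a|$ is a sum of independent
indicators. Its mean $m$ is the same for all these atoms. By Chernoff's
bound, it is likely that for all queries and all such atoms,
\begin{equation}\label{eq:counts}
 m/2-\ell\le|y\cap a|\le2m+\ell.
\end{equation}
Most atoms of a list are private, so its median obeys the same bounds.

Suppose $|J|=r$ and $J\ne R_i$. Then $J'=J\cap R_i$ is a proper subset of
$J$. The private atoms of $K_i(J,J)$ and $K_i(J,J')$ lie in the same cell
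and have the same mean. By \eqref{eq:counts}, $J$ does not stand out. So
only $R_i$ can stand out for gadget $i$.

\emph{Small intersections.}
For a seen gadget $i$, let $W_i$ count the elements of $W$ in its cells
other than the outer cell. Call $(y,i)$ \emph{bad} if $i$ is light,
$|R_i|=r$, and $y$ contains a tag of $i$ but at most
$100\ell(W_i+\ell)$ coordinates of the cell $(i,R_i)$. Over the seen
gadgets, $\sum_i(W_i+\ell)=O(q\ell)$. By (b) and \eqref{eq:light}, the
expected number of bad pairs is
\[
 O\Bigl(q\cdot\ell\cdot q\ell\cdot\frac{q\ell}n\cdot
 \Bigl(\frac qN\Bigr)^{r-1}\Bigr)
 =O\Bigl(\frac{q^{2r+1}\ell^{r+2}}{n^r}\Bigr)=O(\ell^{1-r})=o(1).
\]
We may assume there are none.

\emph{The answers agree.}
Let a query $y$ contain a tag of a light gadget $i$. It masks $R_i$, so
\eqref{eq:mask} and (C1) give $\base(y)g_{A_i}=\base(y)g_{R_i}$. It remains
to show that $\base(y)\beta_i(y)$ has this value too. This is clear if $R_i$
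stands out, so suppose it does not.

We claim that $y$ masks some $R\subseteq R_i$ with $|R|<r$. Otherwise
$|R_i|=r$, and every coordinate of $y$ whose type is a proper subset of
$R_i$ lies in $W$. Then $\med_i(R_i,J')\le W_i$ for
$\varnothing\ne J'\subsetneq R_i$. For $J'=\varnothing$, the mean in
\eqref{eq:counts} is at most $|W|/(0.9L)\le1$, so the median is at most
$\ell+2$. Since $R_i$ does not stand out,
\[
 \med_i(R_i,R_i)\le4W_i+9\ell+8.
\]
The cell $(i,R_i)$ consists of tags and at most $\ell$ atoms, all from
$K_i(R_i,R_i)$. By (b), their common mean is at least the number of
coordinates of $y$ in the cell, divided by $2\ell$. So \eqref{eq:counts}
makes $(y,i)$ bad, a contradiction.

The second rule therefore applies. It gives $\beta_i(y)=g_J$, where
$|J|<r$ and $e_J$ fixes $\base(y)$. With $B=\base(y)$, conditions (C2) and
(C1) give
\[
 Bg_J=Be_Rg_J=Be_Jg_R=Bg_R=Be_Rg_{R_i}=Bg_{R_i}.
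\]
Replacing the factors of the tags one at a time shows that the two
functions agree at $y$. So the two runs likely coincide.
\end{proof}

Lemmas~\ref{lem:far} and~\ref{lem:indist} prove the lower bound in
Theorem~\ref{thm:main}. That every $r$ occurs is shown in
Section~\ref{sec:hierarchy}.

\section{Boolean hidden symmetric functions}\label{sec:boolean}
Suppose $\phi$ is ultimately periodic. Identify $c,c'\in\N^k$ if
$\phi(c+d)=\phi(c'+d)$ for all $d$. The quotient is a finite commutative
monoid $M$, and $\phi$ induces $\psi:M\to\{0,1\}$. Let $\Lambda_0$ consist of
$1$ and the classes of the unit vectors. Then $\Lambda_0$ generates $M$, and
\[
 \HH_\phi=\{\psi\circ F_\lambda:\lambda\in\Lambda_0^n\}.
\]
The map $\psi$ is \emph{separating}: if $\psi(az)=\psi(a'z)$ for all $z$,
then $a=a'$. The next two lemmas use only these properties. Put
$K=|M|^2$. In both $M$ and $M\times M$, every power of an element equals a
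power with exponent at most $K$.

\subsection{Reductions between Boolean and monoid values}
\begin{lemma}\label{lem:up}
Consider the pair $(M,\Lambda_0)$, and all pairs $(M',\Lambda')$ where $M'$
is a quotient of the monoid generated by some $\Lambda$ with
$1\in\Lambda\subsetneq\Lambda_0$, and $\Lambda'$ is the image of $\Lambda$.
Suppose that for each of these pairs, $\Lin(M',\Lambda')$ has a one-sided
tester using $s$ queries at accuracy $\epsilon/2$. Then $\HH_\phi$ has a
one-sided tester using $O((s+1/\epsilon)\log n)$ queries. If
$\Lambda_0=M$, testers for the classes $\Lin(M')$ suffice instead.
\end{lemma}
\begin{proof}
We explore a tree of guesses, starting from the empty guess. A guess
labels a set $W$ by $\tau:W\to\Lambda_0\setminus\{1\}$, using each label at
most $K$ times. Let $\Lambda$ consist of $1$ and the labels used $K$ times.
The \emph{table} of $a\in M$ is $(\psi(F_\tau(u)a))_{u\subseteq W}$. The table
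of $y\subseteq[n]\setminus W$ is $(f(u\cup y))_{u\subseteq W}$.

For $\sigma\in\Lambda$ and $u\subseteq W$, there is $u'\subseteq W$ with
$F_\tau(u')=F_\tau(u)\sigma$. So the table of $a$ determines the table of
$a\sigma$. Equality of tables is therefore a congruence on the monoid
generated by $\Lambda$. Let $M'$ be the quotient. If $\Lambda=\Lambda_0$, then
$M'=M$, because $\psi$ is separating.

Let $F(y)$ be the element of $M'$ having the table of $y$. Run the given
tester on $F$ and the samples $x\setminus W$, with its error reduced to a
small constant. Also evaluate $F$ on $O(1/\epsilon)$ further samples, and
treat any undefined value as a rejection. If this run accepts, accept $f$.

Otherwise no $\Lambda$-labeling explains the tables of the queried sets.
Intersect all these sets with a prefix $[j]$. If the tables cannot be
explained at $j=0$, discard the guess. Otherwise binary search finds $j$
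such that they can be explained at $j-1$ but not at $j$. Add $j$ to $W$, and
branch over its possible labels in $\Lambda_0\setminus\Lambda$. Reject if no
branch accepts. The tree has bounded size, which gives the query bound.

Suppose $f=\psi\circ F_\lambda$ and the guess agrees with $\lambda$. The
tables are explained at $j=0$. If the coordinate found had
$\lambda_j\in\Lambda$, the explanation at $j-1$ would extend to $j$. So
$\lambda_j\notin\Lambda$, and one child is again correct. The correct branch
must therefore end in acceptance.

Finally, a labeling that agrees with $F$ at $x\setminus W$ combines with
$\tau$ to give a member of $\HH_\phi$ that agrees with $f$ at $x$. If
$\Lambda_0=M$, this holds for all labelings by $M'$. So if $f$ is
$\epsilon$-far, each run rejects except with small probability, and a union
bound over the tree finishes the proof.
\end{proof}

\begin{lemma}\label{lem:down}
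A tester for $\HH_\phi$ on $n+O(1)$ variables at accuracy $\Omega(\epsilon)$
gives a tester for $\Lin(M,\Lambda_0)$ at accuracy $\epsilon$, with one
additional query.
\end{lemma}
\begin{proof}
Reject if $F(\varnothing)\ne1$. Take a set $W$ of new coordinates with a
labeling $\tau$ that uses each element of $\Lambda_0$ exactly $K|\Lambda_0|$
times. Put $f(u\cup x)=\psi(F_\tau(u)F(x))$. Draw $u$ uniformly, and let $x$
be empty or drawn from $\D$, each with probability $1/2$. If $F$ is a
member, so is $f$.

Suppose $f$ has distance less than $\epsilon2^{-|W|-1}$ from
$\psi\circ F_\lambda$. The two then agree on all subsets of $W$. For each
$\sigma\in\Lambda_0$, some $K$ coordinates with $\tau$-label $\sigma$ have a
common $\lambda$-label $\pi(\sigma)$. For a word $w$ over $\Lambda_0$, let
$[w]\in M$ be its product. By the choice of $K$, some $u\subseteq W$ has
$(F_\tau(u),F_\lambda(u))=([w],[\pi w])$. Hence $\psi([w])=\psi([\pi w])$ for
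all $w$.

By separation, $[\pi w]\mapsto[w]$ is well defined. It is a homomorphism
from a submonoid of $M$ onto $M$, and hence an automorphism $\alpha$. It
preserves $\psi$. Since $\alpha(\pi(\sigma))=\sigma$, it also permutes
$\Lambda_0$.

Outside a set of $x$ of mass less than $\epsilon$, the two Boolean functions
agree for every $u$. For these $x$ and every word $w$,
\[
 \psi([w]F(x))=\psi([\pi w]F_\lambda(x))=\psi([w]\,\alpha(F_\lambda(x))).
\]
So $F(x)=\alpha(F_\lambda(x))$, and $F$ is not $\epsilon$-far from
$\Lin(M,\Lambda_0)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:boolean}}
\paragraph{Part (a).}
Here $M$ is aperiodic, and so are the quotients of its submonoids.
Theorem~\ref{thm:upper} and Lemma~\ref{lem:up} give the upper bound.

For the lower bound, choose $\sigma\in\Lambda_0\setminus\{1\}$. Let $g$ be a
purported disjunction, and reject if $g(\varnothing)=1$. Given $y$, repeat
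the following while $g$ is $1$ on the remaining set, at most $K$ times:
find a coordinate by binary search over prefixes, and remove it. Put
$F(y)=\sigma^j$, where $j$ coordinates were removed.

If $g$ is the disjunction over $S$, then $F(y)=\sigma^{|y\cap S|}$. In all
cases, $F(y)\ne1$ exactly when $g(y)=1$, since a product in an aperiodic
commutative monoid is $1$ only if all factors are $1$. For the same reason,
each predicate $F_\lambda(y)\ne1$ is a disjunction. So a far $g$ gives a far
$F$. The bound of~\cite{cx} and Lemma~\ref{lem:down} give
$\Omega(n^{1/3}/\log^4n)$.

Corollary~\ref{cor:dnf} follows. Complement the inputs, and take as hidden
sets the $2^s-1$ regions of the Venn diagram of the terms. The resulting
$\phi$ depends only on which counts are zero.

\paragraph{Part (b).}
There are at most $(k+1)^n$ members. So it suffices to check whether some
member agrees with $O(n/\epsilon)$ labeled samples.

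For the lower bound, put $p=(k+1)!$. We first show that infinitely many
pairs $(c,j)$ satisfy
\begin{equation}\label{eq:break}
 2c_j\ge\|c\|_\infty,\qquad\phi(c+p\mathbf u_j)\ne\phi(c).
\end{equation}
Otherwise choose $T\ge2p$ such that none has $c_j\ge T$. We show by
induction on $\|c\|_1$ that $\phi(c+p\mathbf u_j)=\phi(c)$ whenever $c_j\ge T$.
Only the case of a largest coordinate $c_i>2c_j$ needs an argument. Put
$c'=c-p\mathbf u_i$. In both $c'$ and $c'+p\mathbf u_j$, coordinate $i$ is at
least $T$ and at least half the maximum. So $\phi(c)=\phi(c')$ and
$\phi(c+p\mathbf u_j)=\phi(c'+p\mathbf u_j)$, and induction applies. This
contradicts the hypothesis of (b).

Fix a large pair satisfying \eqref{eq:break}, and put $t=k+1$ and
$m=\lfloor c_j/t^2\rfloor$. Suppose $t$ players hold sets
$A_1,\ldots,A_t\subseteq[m]$ that are either pairwise disjoint, or share
exactly one element and are otherwise disjoint. Distinguishing these
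cases takes $\Omega(m)$ bits of randomized blackboard communication for
fixed $t$~\cite{bjks}.

Create a \emph{pool} of coordinates $(d,i)\in[t]\times[m]$, with weights
$|\{a\le d:i\in A_a\}|$, together with one coordinate of weight zero. Add a
\emph{ruler} of $c_j+p$ coordinates of weight one. For each $i\ne j$, add a
set $S_i$ of $c_i$ coordinates. Let $f$ apply $\phi$ to the counts
$|x\cap S_i|$, with the total pool and ruler weight of $x$ as argument $j$.
There are $n=\Theta(m)$ coordinates.

A sample contains every $S_i$, a uniform subset of the pool, and an initial
segment of the ruler. The segment brings the total weight to $c_j+a$, for a
uniform $a\in\{0,\ldots,p\}$. With public coins, the players can produce a
sample or answer a query using $O(\log n)$ bits.

In the disjoint case all weights are $0$ or $1$, so $f\in\HH_\phi$. Otherwise
the pool has coordinates of weights $0,1,\ldots,k+1$. Any member of
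$\HH_\phi$ is invariant under swapping some two of them. Their weights
differ by a divisor $d$ of $p$. By \eqref{eq:break}, some $a\le p-d$ has
\[
 \phi(c+a\mathbf u_j)\ne\phi(c+(a+d)\mathbf u_j).
\]
Consider the samples with offset $a$ that contain the lighter coordinate
and not the heavier. The swap maps them to equally likely samples with
offset $a+d$, and it changes $f$. So $f$ is $1/(4(p+1))$-far from
$\HH_\phi$, and a tester needs $\Omega(n/\log n)$ queries.

\paragraph{Part (c).}
Here $\Lambda_0=\{1,\sigma\}$, the only idempotents are $1$ and $o$, and
$a\mapsto oa$ is a bijection from $\Lambda_0$ to $G_o\cong\Z_2$. Check that
$v=v^{[n],o}$ is defined, and let $\lambda\in\Lambda_0^n$ satisfy
$o\lambda_i=v(i)$. On $O(1/\epsilon)$ samples $(I,b,e)$, check that the sample
is good, that $v=ov^{b,e}$ on $b$, and that $v(i)=oF(i)$ on $I$.

If these assertions hold, $\lambda$ meets the sample's constraints. This is
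immediate for witnesses and for $e=o$. If $e=1\ne o$, then $G_1$ is trivial,
so $v(i)=o$ and $\lambda_i=1$ on $b$. By Lemma~\ref{lem:split}, this is a
one-sided tester for $\Lin(M,\Lambda_0)$ with $O(\log n/\epsilon)$ queries.
The only other monoid in Lemma~\ref{lem:up} is trivial, so part (c)
follows.

\subsection{Proof of Theorem~\ref{thm:hierarchy}}\label{sec:hierarchy}
Let $M_r$ consist of the pairs $(U,z)$ with $U\subseteq[r+1]$ and
$z\in\Z_2$, excluding $(\varnothing,1)$. Multiplication takes the union and
the sum. Put $\psi(U,z)=z\oplus\mathbf 1[U=[r+1]]$. The class in the theorem
is $\{\psi\circ F_\lambda:\lambda\in M_r^n\}$.

The map $\psi$ is separating. Multiplication by $([r+1],0)$ distinguishes
different values of $z$. For equal $z$ and $U\not\subseteq U'$, multiplication
by $([r+1]\setminus U,0)$ distinguishes $U$ from $U'$.

Put $e_l=([r+1]\setminus\{l\},0)$, and $g_J=([r+1]\setminus J,1)$ for
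$|J|\le r$. This family is $r$-coherent. Only the excluded pair
$(\varnothing,1)$ could realize it. Hence $r(M_r)\ge r$.

Let $M'$ be a quotient of a submonoid of $M_r$. A chain of idempotents in
$M'$ lifts to one in $M_r$: choose idempotent preimages and multiply them
from the top down. So its length is at most $r+1$. If $M'$ has an invertible
element other than $1$, that element has a preimage $a$ with
$a^\omega\ne1$. The lift can then start at $a^\omega$, so the length is at
most $r$. In either case Lemma~\ref{lem:height} gives $r(M')\le r$.

In particular $r(M_r)=r$, which completes the proof of
Theorem~\ref{thm:main}. That theorem, together with Lemmas~\ref{lem:up}
and~\ref{lem:down}, proves Theorem~\ref{thm:hierarchy}.

\section{Conclusions}
Over every fixed finite commutative monoid, the exponent of
distribution-free linearity testing is $r/(2r+1)$ for an integer $r$ given
by a finite consistency condition. One-sided error costs at most
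logarithmic factors at constant accuracy. The same exponents occur for
Boolean classes, and Boolean functions of a single hidden count fall into
three cases.

We have not determined the exponent for every Boolean $\phi$ with several
hidden sets and modular counting. There the Boolean output may reveal only
a quotient of a submonoid, and the bounds from Lemmas~\ref{lem:up}
and~\ref{lem:down} need not match. We also make no claim of optimality in
$\epsilon$, or in the size of the monoid.

\end{document}
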